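\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.35cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Err}{\mathrm{Err}}

\title{\textbf{Finite-Rollout Ceilings: Exact Worst-Case Accuracy of RLVR Objectives and a Phase Transition at Maximum Likelihood}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement Learning with Verifiable Rewards (RLVR) turns groups of binary rewards into advantages, and each rule for doing so ascends a surrogate objective. This paper determines exactly what a rule guarantees over a whole training run with shared parameters. On separable problems, the worst-case attainable accuracy is the larger of two numbers: the accuracy of the base model, and the rule's own objective, normalized to $[0,1]$ and evaluated at the base model. For bounded steps, this ceiling is not raised by longer training, larger batches, momentum or bounded preconditioning. For the RL2ML family with exponent $\gamma$ and $N$ rollouts per prompt, the resulting error floor is a constant for $\gamma<1$, of order $1/\log N$ at the maximum-likelihood point $\gamma=1$, and of order $N^{1-\gamma}$ for $\gamma>1$. The same point separates exponential from polynomial cost. REINFORCE, GRPO and MaxRL can need $\exp(\Omega(1/\varepsilon))$ rollouts to reach error $\varepsilon$ under every schedule of learning rates, batch sizes and group sizes, even when the base model solves every prompt with probability $1/2$. Every $\gamma>1$ needs only polynomially many.
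\end{abstract}

\section{Introduction}
Consider a model with parameter $\theta$ that answers prompt $x$ correctly with probability $p:=p_\theta(x)$, and a verifier that reports only whether a sampled answer is correct. RLVR draws a group of rollouts per prompt and weights their score functions by advantages. In expectation, this ascends an objective $\E_xJ(p_\theta(x))$ \cite{davis}. Ordinary reinforcement learning has $J(p)=p$, and MaxRL uses an $N$-term truncation of $\log p$ \cite{maxrl}. Zheng's RL2ML family \cite{rl2ml} truncates the weight $J'(p)=p^{-\gamma}$ and contains these two at $\gamma=0$ and $\gamma=1$.

The question behind these constructions is which objective to use when rollouts are limited. Zheng compares exponents by their gain in one step, treating prompts as orthogonal. He also observes that the scale of a group's update changes monotonicity at $\gamma=1$, and calls the two sides subcritical and supercritical. This leaves open what a whole run achieves, and whether $\gamma=1$ is a boundary for learning itself. The difficulty comes from shared parameters: progress on one prompt can push the success probability of another far below $1/N$, where its rollouts carry almost no signal.

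This paper settles both questions in the worst case over separable problems, meaning those in which some direction always improves every prompt. With $J(0)=0$ and base parameter $\theta_0$, the accuracy that can be guaranteed is exactly
\begin{align*}
\max\left\{\E_x\,p_{\theta_0}(x),\ \frac{\E_x\,J(p_{\theta_0}(x))}{J(1)}\right\}.
\end{align*}
For RL2ML, this is a weighted average of the base model's pass@$1$, \dots, pass@$N$, so it can be computed before training.

There are three contributions. First, the formula is proved for every sign-consistent advantage rule, with a matching version for adaptive schedules of rules and for metrics such as pass@$k$ (Theorem~\ref{thm:main}). Second, it gives the exact error floor of RL2ML and shows that the exponents $\gamma>1+\nu$ are rate-optimal among all such rules when the base failure rate at $k$ attempts decays as $k^{-\nu}$ (Corollary~\ref{cor:floor}). Third, RL2ML learns all separable problems from polynomially many rollouts if and only if $\gamma>1$, with no restriction on learning rates in the negative direction (Theorems~\ref{thm:poly} and~\ref{thm:exp}).

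Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:ceiling} states the ceiling, and Section~\ref{sec:gamma} applies it to the choice of $\gamma$. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} records the limits of the results. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic Definitions}
A \emph{problem} consists of a prompt distribution $\rho$, a policy $m_\theta(z\mid x)>0$ on a finite set of responses, a reward $r(x,z)\in\{0,1\}$, and a base parameter $\theta_0$. Every prompt has a correct and an incorrect response. Write
\begin{align*}
p=p_\theta(x):=\E_{z\sim m_\theta(\cdot\mid x)}r(x,z),\qquad q:=1-p,\qquad \psi=\psi_\theta(x):=\log(p/q),
\end{align*}
so that $p=\sigma(\psi)$ for the logistic function $\sigma$. The score is $S:=\nabla_\theta\log m_\theta(z\mid x)$. The \emph{base law} $\mu$ is the law of $p_{\theta_0}(x)$ for $x\sim\rho$.

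A \emph{metric} is a continuous $v:[0,1]\to[0,1]$ with $v(0)=0$ and $v(1)=1$, and $V(\theta):=\E_xv(p_\theta(x))$. Pass@$k$ is the case $v=1-q^k$. \emph{Accuracy} means pass@$1$, and \emph{error} means one minus accuracy.

\begin{definition}[Separable problem]
Let $0<\kappa\le1$. A problem is $\kappa$-separable if:
\begin{enumerate}
\item $\log m_\theta(z\mid x)$ is $C^2$ in $\theta$, with gradient norm and Hessian operator norm at most $1$;
\item for each $\theta$, some unit vector $u$ satisfies $\langle u,\nabla_\theta\psi_\theta(x)\rangle\ge\kappa$ for all $x$.
\end{enumerate}
It is separable if this holds for some $\kappa>0$.
\end{definition}

The policy may be nonlinear, and a prompt may have many correct responses. The standard example is the \emph{linear autoregressive} model of \cite{mhe}, written here as a tilt of a base model. Responses have at most $H$ tokens and exactly one response is correct. Next-token probabilities are proportional to the base probabilities times $\exp(\langle\theta,\phi\rangle/2H)$, for features with $\|\phi\|\le1$. The problem has \emph{token margin} $\kappa_0$ if, for some unit $u$ and after every correct prefix, $\langle u,\phi\rangle$ is larger by at least $\kappa_0$ for the correct token than for any other. Condition~1 is then immediate. If $p_h$ is the probability of the $h$th correct token, then
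\begin{align*}
q\,\langle u,\nabla\psi\rangle=\langle u,\nabla\log p\rangle\ge\frac{\kappa_0}{2H}\sum_h(1-p_h)\ge\frac{\kappa_0}{2H}\,q,
\end{align*}
so the problem is $(\kappa_0/2H)$-separable.

\subsection{Advantage Rules and Their Objectives}
\begin{definition}[Advantage rule]
A rule on $n$ rollouts is a nonzero map $A:\{0,1\}^n\to\mathbb R^n$ with $A_i(r)\ge0$ when $r_i=1$ and $A_i(r)\le0$ when $r_i=0$. Its estimator is $\hat g=\sum_iA_i(r)S_i$, and its size is $\|A\|:=\max_r\sum_i|A_i(r)|$. It is \emph{centered} if $\sum_iA_i(r)=0$ for all $r$. It has \emph{order} $N$ if $n\le N$, or if it is centered and $n\le N+1$.
\end{definition}

This includes REINFORCE \cite{williams}, RLOO \cite{rloo}, on-policy GRPO without length normalization \cite{grpo}, and MaxRL. Since $A$ may ignore later rollouts, it also includes sequential sampling that stops after at most $n$ draws. The following lemma is a form of the Bernstein representation in \cite{davis,rl2ml}.

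\begin{lemma}[Objective of a rule]
\label{lem:rule}
For a rule $A$ of order $N$, let $g_A(\psi):=\E\sum_i|A_i|\,|r_i-p|$. There is a polynomial $J_A$ with $J_A(0)=0$ and $J_A(1)>0$ such that
\begin{align*}
\E[\hat g\mid x]=g_A(\psi)\nabla\psi=\nabla_\theta J_A(p),\qquad g_A(\psi)=pq\,J_A'(p).
\end{align*}
The normalized functions $\bar J_A:=J_A/J_A(1)$ and $\bar g_A:=g_A/J_A(1)$ satisfy
\begin{align}
\label{eq:bounds}
p^N\le\bar J_A(p)\le1-q^N,\qquad \min(p,q)^{N+1}\le\bar g_A(\psi)\le N,\qquad |\bar g_A'(\psi)|\le N\bar g_A(\psi).
\end{align}
\end{lemma}

Appendix~\ref{app:rule} contains the short proof.

\subsection{RL2ML Estimator}
For $\gamma\ge0$, with $(\gamma)_k$ the rising factorial, the RL2ML objective and its maximum are
\begin{align*}
J_{\gamma,N}(p)=\sum_{k=1}^N\frac{(\gamma)_{k-1}}{k!}\,(1-q^k),\qquad Z_{\gamma,N}:=J_{\gamma,N}(1).
\end{align*}
Let $K:=\sum_ir_i$. By \cite[Theorem 3.2]{rl2ml}, $J_{\gamma,N}$ is the objective of the \emph{direct} rule on $N$ rollouts, which is zero for $K=0$ and otherwise equals
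\begin{align*}
A_i=\alpha_K\frac{r_i}{K},\qquad \alpha_K=\frac{\Gamma(N+\gamma)\,\Gamma(K+1)}{\Gamma(N+1)\,\Gamma(K+\gamma)}.
\end{align*}
By \cite[Proposition 3.3]{rl2ml}, $K/N\le\alpha_K\le1$ for $\gamma\le1$, and $1\le\alpha_K\le\alpha_1$ for $\gamma\ge1$.

Two other rules have the same objective. The \emph{control-variate} form subtracts $1/N$ from every $A_i$. The \emph{centered} form uses $N+1$ rollouts and sets $A_i=\alpha_K(r_i/K-1/(N+1))$ for $1\le K\le N$, and zero otherwise. It has the same $g_A$ as the direct form because $(1-\frac K{N+1})\binom{N+1}K=\binom NK$. At $\gamma=1$ it is the implementation used in \cite{maxrl}.

\section{The Finite-Rollout Ceiling}
\label{sec:ceiling}

\subsection{Training Runs}
\begin{definition}[Run]
Let $\mathcal R$ be a nonempty set of rules of order $N$, and let $\Omega\ge1$. An $(\mathcal R,\Omega)$-run starts from $\tilde\theta_0=\theta_0$. At step $t$, using the history and any knowledge of the problem, it chooses:
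\begin{itemize}
\item a point $\theta_t$ in the convex hull of $\tilde\theta_0,\dots,\tilde\theta_t$;
\item a rule $A^{(t)}\in\mathcal R$ and a batch size;
\item a positive definite matrix $P_t$ with $\|P_t\|\,\|A^{(t)}\|\le\Omega$ and condition number at most $\Omega$.
\end{itemize}
It then draws independent prompts from $\rho$, samples their rollouts from $m_{\theta_t}$, and sets $\tilde\theta_{t+1}=\tilde\theta_t+P_t\hat g_t$, where $\hat g_t$ is the batch average of the estimator. The run is \emph{plain} if $\theta_t=\tilde\theta_t$ and $P_t=\eta_tI$.
\end{definition}

Heavy-ball momentum is the choice $\theta_{t+1}=\beta\theta_t+(1-\beta)\tilde\theta_{t+1}$. Weight averaging, delayed gradients and damped natural gradient are also covered. The value that the rules in $\mathcal R$ can guarantee is
\begin{align*}
\Val(\mathcal R,\mu,v):=\inf_{\substack{\text{separable problems}\\ \text{with base law }\mu}}\ \sup_{(\mathcal R,\Omega)\text{-runs}}\ \sup_{t\ge0}\ \E V(\theta_t).
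\end{align*}
The run is tuned after the problem is chosen, and its length is unlimited.

\subsection{Exact Worst-Case Value}
\begin{theorem}[Finite-rollout ceiling]
\label{thm:main}
For every law $\mu$ on $(0,1)$, metric $v$, nonempty set $\mathcal R$ of rules of order $N$, and $\Omega\ge1$,
\begin{align}
\label{eq:main}
\Val(\mathcal R,\mu,v)=\max\Bigl\{\E_\mu v(p),\ \sup_{A\in\mathcal R}\E_\mu\bar J_A(p)\Bigr\}.
\end{align}
Moreover, for every $\delta>0$ there is a separable problem with base law $\mu$, two parameters, two responses per prompt and linear logits, on which every $(\mathcal R,\Omega)$-run satisfies
\begin{align*}
\Prob\Bigl(\sup_{t\ge0}V(\theta_t)\le\Val(\mathcal R,\mu,v)+\delta\Bigr)\ge1-\delta.
\end{align*}
\end{theorem}

Appendix~\ref{app:main} proves the theorem. The guarantee is the easier half. Small steps do not decrease the objective, and on a separable problem its gradient is small only when most prompts have $p$ near $0$ or $1$. At such a point, the normalized objective and the metric both count the solved prompts.

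The main work is to show that training may gain nothing on the objective along the way. A prompt that becomes solved adds $1-\bar J_A(p)$, and a prompt that is lost subtracts $\bar J_A(p)$. Solving a random fraction $\pi$ of the prompts and losing the rest is therefore profitable as soon as $\pi>\E_\mu\bar J_A$. The hard problem gives the prompts log-uniformly distributed sensitivities to one parameter. At each moment, prompts are then spread over all stages of this exchange, so its total profit determines the sign of the gradient for all rules at once.

The theorem has three immediate consequences. Scheduling the rules in $\mathcal R$ does not raise the ceiling above that of the best fixed rule. The worst-case ranking of rules is the same for every metric. By \eqref{eq:bounds}, no schedule of rules of order $N$ guarantees an accuracy above the base model's pass@$N$.

\subsection{Reaching the Ceiling}
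Fix a rule $A$ of order $N$, scaled so that $J_A(1)=1$, and put $Q:=\max(1,\|A\|)$. Given $\varepsilon\in(0,1)$, choose $C\ge1$ such that
\begin{align}
\label{eq:C}
\bar J_A(p)-v(p)\le C\,\bar g_A(\psi)+\varepsilon/4\qquad\text{for all }p\in(0,1).
\end{align}
Such a $C$ exists because the left side tends to zero at both endpoints and $\bar g_A$ is positive and continuous.

\begin{proposition}[Finite-horizon guarantee]
\label{prop:upper}
Consider a $\kappa$-separable problem with base law $\mu$. Let $T\ge1792\,NQ^3C^4\kappa^{-4}\varepsilon^{-5}$. If $A$ is centered, $T\ge224\,NQC^2\kappa^{-4}\varepsilon^{-2}$ suffices. The plain run with rule $A$, batch size one and $\eta=8C^2/(\kappa^2\varepsilon^2T)$ satisfies
\begin{align*}
\frac1T\sum_{t<T}\E V(\theta_t)\ge\E_\mu\bar J_A(p)-\varepsilon.
\end{align*}
\end{proposition}

See Appendix~\ref{app:upper} for the proof. The first term in \eqref{eq:main} reflects only the option of not training. It disappears if training is continued indefinitely.

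\begin{corollary}[Long-run value]
\label{cor:limit}
Let $A$ be centered and scaled as above, and consider plain runs with rule $A$, batch size one and constant $\eta>0$. On every $\kappa$-separable problem with base law $\mu$, any $\eta\le\kappa^2/(28NQ)$ gives $\liminf_t\E V(\theta_t)\ge\E_\mu\bar J_A$. For every $\delta>0$, there is a separable problem with base law $\mu$ on which every $\eta\le1/Q$ gives $\limsup_t\E V(\theta_t)\le\E_\mu\bar J_A+\delta$.
\end{corollary}

Appendix~\ref{app:limit} gives the argument. The worst-case long-run pass@$k$ is thus the same for all $k$. Prolonged training with small steps can leave the model below its base at pass@$k$ exactly when the base pass@$k$ exceeds $\E_\mu\bar J_A$.

\section{Worst-Case Selection of \texorpdfstring{$\gamma$}{gamma}}
\label{sec:gamma}

\subsection{The Error Floor of RL2ML}
Let $\mathcal R_{\gamma,N}$ contain the RL2ML rules, in all three forms, with exponent at most $\gamma$ and truncation order at most $N$. Let $\Err(\gamma,N):=1-\Val(\mathcal R_{\gamma,N},\mu,\text{pass@}1)$. This floor applies in particular to any controller that adapts the exponent within $[0,\gamma]$.

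\begin{corollary}[Subcritical, critical and supercritical floors]
\label{cor:floor}
For every base law,
\begin{align}
\label{eq:floor}
\Err(\gamma,N)=\frac1{Z_{\gamma,N}}\sum_{k=1}^N\frac{(\gamma)_{k-1}}{k!}\,\E_\mu q^k .
\end{align}
As $N\to\infty$, whenever the expectation on the right is finite,
\begin{align*}
\Err(\gamma,N)\sim
\begin{cases}
1-\E_\mu p^{1-\gamma}, & 0\le\gamma<1,\\
\E_\mu\log(1/p)\,/\log N, & \gamma=1,\\
\Gamma(\gamma)\,(\E_\mu p^{1-\gamma}-1)\,N^{1-\gamma}, & \gamma>1.
\end{cases}
\end{align*}
If $\E_\mu q^k\asymp k^{-\nu}$ with $\nu>0$, then $\Err(\gamma,N)$ has order $N^{1-\gamma}$ for $1<\gamma<1+\nu$, order $N^{-\nu}\log N$ at $\gamma=1+\nu$, and order $N^{-\nu}$ for $\gamma>1+\nu$. The last rate is optimal among all rules of order $N$.
\end{corollary}

The calculation appears in Appendix~\ref{app:floor}, and Table~\ref{tab:floor} gives examples. Power laws for $\E_\mu q^k$ are commonly observed in language models \cite{schaeffer}, so $\nu$ can be estimated from the base model.

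\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\toprule
Rule & Floor at $N=32$ & Floor at $N=1024$ & $N$ for a floor of $0.01$\\
\midrule
REINFORCE, RLOO, GRPO & $0.500$ & $0.500$ & none\\
MaxRL ($\gamma=1$) & $0.171$ & $0.092$ & about $7\times10^{29}$\\
RL2ML, $\gamma=1.5$ & $0.076$ & $0.012$ & about $1400$\\
RL2ML, $\gamma=2$ & $0.031$ & $0.001$ & $100$\\
\bottomrule
\end{tabular}
\caption{Worst-case error when the base model has $p=1/2$ on every prompt. The objectives in the first row satisfy $\bar J(1-p)=1-\bar J(p)$, so $\bar J(1/2)=1/2$.}
\label{tab:floor}
\end{table}

The one-step criterion of \cite{rl2ml} points in the opposite direction. For pass@$1$ and without its variance penalty, it is $\sum_xw_x\ell_x/(\sum_xw_x^2\ell_x)^{1/2}$, where $w_x=J_{\gamma,N}'(p_x)$ and $\ell_x\ge0$. By Cauchy--Schwarz, $\gamma=0$ always maximizes it, and $\gamma=0$ has the highest floor in the family.

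\subsection{Polynomial versus Exponential Rollout Cost}
The hard problem of Theorem~\ref{thm:main} has a very small margin, which depends on $N$ and on the step bound $\Omega$. The next two theorems show that the transition at $\gamma=1$ needs neither a very small margin nor bounded steps.

\begin{theorem}[Supercritical exponents have polynomial cost]
\label{thm:poly}
Fix $\gamma>1$, and consider a $\kappa$-separable problem with $p_{\theta_0}(x)\ge p_*$ for all $x$. For a suitable $N=\Theta_\gamma(p_*^{-1}\varepsilon^{-1/(\gamma-1)})$, a plain run of centered RL2ML with a constant learning rate has expected error at most $\varepsilon$ at a uniformly random iterate, after
\begin{align*}
O_\gamma\bigl(\kappa^{-4}\,p_*^{-2\gamma}\,\varepsilon^{-4-2/(\gamma-1)}\bigr)
\end{align*}
rollouts in total. The other two forms also have cost polynomial in $1/\kappa$, $1/p_*$ and $1/\varepsilon$.
\end{theorem}

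\begin{definition}[Non-amplifying rule]
A rule is non-amplifying if $A(0,\dots,0)=0$ and, after multiplication by a positive constant, $\|A\|\le2$ and $J_A'\ge1$ on $[0,1]$.
\end{definition}

Direct and centered RL2ML are non-amplifying for all $N$ when $\gamma\le1$, because $\alpha_K\le1$ and $J_{\gamma,N}'\ge1$. This covers REINFORCE, RLOO and MaxRL. GRPO on $n\ge2$ rollouts is also non-amplifying: with $\bar r=K/n$, it has $\|A\|\le1$ and $g_A=\E\sqrt{\bar r(1-\bar r)}\ge2\E\,\bar r(1-\bar r)\ge pq$. So is the rule that returns the score of the first success, which tends to the exact likelihood gradient in expectation as $n\to\infty$.

\begin{theorem}[Non-amplifying rules have exponential cost]
\label{thm:exp}
There is an absolute constant $c_0>0$ such that, for all sufficiently small $\varepsilon$, there are linear autoregressive problems of each of the following two kinds. Both have two prompts, two parameters, binary tokens and base success probability $1/2$ on each prompt.
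\begin{enumerate}
\item[(a)] $H=1$ and the token margin is at least $\varepsilon$. Put $\mathcal B:=\exp(c_0/\varepsilon)$.
\item[(b)] $H\le\varepsilon^{-1/2}$ and the token margin is $1/64$. Put $\mathcal B:=\exp(c_0/\sqrt\varepsilon)$.
\end{enumerate}
On these problems, consider any iteration $\theta_{t+1}=\theta_t+\eta_t\hat g_t$ with non-amplifying rules. The rule, group size, batch size and $\eta_t\ge0$ may be chosen from the history, without any bounds. With probability at least $9/10$, every iterate produced within the first $\mathcal B$ rollouts has error at least $\varepsilon$.
\end{theorem}

Appendices~\ref{app:poly} and~\ref{app:exp} prove the two theorems. Both problems in Theorem~\ref{thm:exp} have $1/\kappa=O(1/\varepsilon)$. Hence direct or centered RL2ML learns all separable problems at cost polynomial in $1/\kappa$, $1/p_*$ and $1/\varepsilon$ \emph{if and only if} $\gamma>1$.

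For MaxRL, part~(a) is tight up to the constant in the exponent. By \eqref{eq:floor}, some $N=\exp(O(1/\varepsilon))$ gives a floor of $\varepsilon/2$, and Proposition~\ref{prop:upper} applies with the constant $C=Z_{1,N}$ from Appendix~\ref{app:poly}.

\section{Related Work}
\label{sec:related}

\paragraph{Surrogate objectives for binary rewards.}
Davis and Recht \cite{davis} identified the objectives induced by advantage rules. MaxRL \cite{maxrl}, adaptive sampling \cite{ada}, pass@$k$ optimization \cite{pkpo} and RL2ML \cite{rl2ml} design particular ones. Li et al.\ \cite{bdrl} view MaxRL as a normalized mixture of pass@$k$ objectives, and Decugis et al.\ \cite{fade} compare many weights empirically. The rules and objectives studied here come from this literature. The new statement is that the normalized objective at the base model is the exact worst-case outcome of training.

\paragraph{Coverage and convergence in post-training.}
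Mousavi-Hosseini and Erdogdu \cite{mhe} obtain near-optimal rates under a token margin, provided the sampling policy keeps the correct response likely throughout training. They secure this by sampling from the base model, as does the autocurriculum of Rajaraman et al.\ \cite{curriculum}. The lower bounds in \cite{mhe} become exponential when the base model has poor coverage, whereas the base model in Theorem~\ref{thm:exp} succeeds half the time on every prompt.

The closest negative result is by Huang et al.\ \cite{huang}, who study coverage collapse and resets to the reference model. They show that attaining and maintaining $\varepsilon$-optimality can take a number of gradient steps exponential in $1/\sqrt\varepsilon$, with or without KL regularization. Theorem~\ref{thm:exp} also rests on a loss of coverage, and no priority is claimed for that mechanism. The contribution here is the exact ceiling for every rule and the location of the boundary between exponential and polynomial cost. Interference between tasks is analyzed in \cite{schaul,barakat}, and the loss of pass@$k$ after RLVR is documented in \cite{yue}.

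\paragraph{Bounded potentials and boosting.}
Gradient descent on a bounded loss has long been known to fail on some separable data \cite{brady}. Bounding the final error by the initial value of a bounded potential is the idea behind Freund's boost-by-majority \cite{freund}. Proposition~\ref{prop:upper} combines that idea with the usual descent argument for nonconvex stochastic gradients \cite{ghadimi}. The untruncated loss at $\gamma=2$ is $1/p-1=e^{-\psi}$, the exponential loss associated with AdaBoost \cite{adaboost}.

\section{Conclusion}
\label{sec:conclusion}
On separable problems, the long-run guarantee of an advantage rule is its normalized objective at the base model. For RL2ML, the change in update scale at $\gamma=1$ therefore marks a change in what can be learned. Approximating maximum likelihood lowers the error floor only logarithmically in the group size, while every larger exponent lowers it polynomially.

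These are worst-case statements, and a given problem may do much better. The negative results concern sign-consistent advantages on freshly drawn prompts. They do not cover KL or entropy terms, replay of selected prompts, or step sizes that depend on the current batch, as in Adam and gradient clipping. Theorem~\ref{thm:exp} also excludes momentum and the control-variate form, both of which Theorem~\ref{thm:main} allows. The polynomial in Theorem~\ref{thm:poly} and the constant in Theorem~\ref{thm:exp} have not been optimized.

\clearpage
\appendix
\section*{Appendix}

\section{Proofs and Derivations}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rule}}
\label{app:rule}

\paragraph{Restatement of Lemma~\ref{lem:rule}.}
A rule of order $N$ has $\E[\hat g\mid x]=g_A\nabla\psi=\nabla J_A(p)$, and \eqref{eq:bounds} holds.

\paragraph{Proof.}
We have $\E[rS]=\nabla p=pq\nabla\psi$ and $\E S=0$, so $\E[S\mid r]=(r-p)\nabla\psi$. Conditioning on all rewards gives
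\begin{align*}
\E[\hat g\mid x]=\E\Bigl[\sum_iA_i(r_i-p)\Bigr]\nabla\psi=g_A\nabla\psi,
\end{align*}
where the last step uses the sign condition.

Expanding $g_A$ over reward vectors gives a nonnegative combination of the monomials $p^jq^{n+1-j}$ with $1\le j\le n$. For a centered rule, $g_A=\E\sum_iA_ir_i$, and the sum vanishes when $K\in\{0,n\}$. This gives a nonnegative combination of $p^jq^{n-j}$ with $1\le j\le n-1$. In either case, multiplying by a power of $p+q=1$ writes $g_A$ as a nonzero nonnegative combination of
\begin{align*}
g_j:=N\binom{N-1}{j-1}p^jq^{N+1-j}=pq\,\frac{d}{dp}\Prob(\mathrm{Binom}(N,p)\ge j),\qquad 1\le j\le N.
\end{align*}
Thus $\bar J_A$ is a convex combination of these binomial tails, and $\bar g_A$ is the same combination of the $g_j$. Each term satisfies \eqref{eq:bounds}. For the last inequality, use $dg_j/d\psi=(jq-(N+1-j)p)\,g_j$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}
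\label{app:upper}

\paragraph{Restatement of Proposition~\ref{prop:upper}.}
For the stated $T$ and $\eta$, the average of $\E V(\theta_t)$ over $t<T$ is at least $\E_\mu\bar J_A-\varepsilon$.

\paragraph{Proof.}
Let $\E_\pm$ and $\mathrm{Cov}_\pm$ condition on a correct or an incorrect response. Differentiating $\psi=\log p-\log q$ gives
\begin{align*}
\nabla\psi=\E_+S-\E_-S,\qquad \nabla^2\psi=\E_+\nabla S-\E_-\nabla S+\mathrm{Cov}_+S-\mathrm{Cov}_-S.
\end{align*}
Both covariances lie between $0$ and $I$. Hence $\|\nabla\psi\|\le2$ and $\|\nabla^2\psi\|\le3$.

Put $\mathcal J(\theta):=\E_x\bar J_A(p_\theta(x))$ and $G(\theta):=\E_x\bar g_A(\psi_\theta(x))$, and write $G_t=G(\theta_t)$. Separability and \eqref{eq:bounds} give
\begin{align*}
\|\nabla\mathcal J\|\ge\kappa G,\qquad \|\nabla^2\mathcal J\|\le(4N+3)G\le7NG,\qquad G(\theta')\le e^{2N\|\theta'-\theta\|}G(\theta).
\end{align*}
Either condition on $T$ implies $\eta\le\kappa^2/(28NQ)$. Since $\|\hat g_t\|\le Q$, we have $G\le2G_t$ on the segment from $\theta_t$ to $\theta_{t+1}$. With $\E_t$ denoting expectation given the history, Taylor's theorem yields
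\begin{align*}
\E_t\mathcal J(\theta_{t+1})-\mathcal J(\theta_t)\ge\eta\kappa^2G_t^2-7N\eta^2G_t\,\E_t\|\hat g_t\|^2.
\end{align*}

For a general rule, $G_t\le Q$, so the subtracted terms total at most $7NQ^3\eta^2T\le\varepsilon/4$. For a centered rule, $\sum_i|A_i|=2\sum_iA_ir_i$. Hence $\E_t\|\hat g_t\|^2\le2QG_t$, and
\begin{align}
\label{eq:submart}
\E_t\mathcal J(\theta_{t+1})-\mathcal J(\theta_t)\ge\tfrac12\eta\kappa^2G_t^2.
\end{align}
Since $0\le\mathcal J\le1$, summation gives in both cases
\begin{align*}
\E\mathcal J(\theta_t)\ge\mathcal J(\theta_0)-\frac\varepsilon4\quad(t\le T),\qquad \frac1T\sum_{t<T}\E G_t^2\le\frac2{\eta\kappa^2T}=\frac{\varepsilon^2}{4C^2}.
\end{align*}
By \eqref{eq:C}, $V\ge\mathcal J-CG-\varepsilon/4$. Averaging over $t$ and applying Cauchy--Schwarz proves the claim, because $\mathcal J(\theta_0)=\E_\mu\bar J_A$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
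\label{app:main}

\paragraph{Restatement of Theorem~\ref{thm:main}.}
Put $J^*:=\sup_{A\in\mathcal R}\E_\mu\bar J_A$. Then $\Val=\max\{\E_\mu v,J^*\}$, and on a suitable two-parameter problem every run stays below this value, up to an arbitrarily small loss and failure probability.

\paragraph{Proof.}
The iterate $\theta_0$ has value $\E_\mu v$. The run in Proposition~\ref{prop:upper} has $\eta Q\le1$ and is therefore admissible. Hence $\Val\ge\max\{\E_\mu v,J^*\}$.

Fix $\delta\in(0,1/2)$. We construct a problem on which every run satisfies $\sup_tV(\theta_t)\le\max\{\E_\mu v,J^*\}+5\delta$ with probability at least $1-\delta$. Since $V\le1$ and $\delta$ is arbitrary, both assertions follow.

\medskip\noindent\emph{Step 1: the problem.}
Let $\psi_0$ be the log-odds of a draw from $\mu$, and choose $B>0$ with $\Prob(|\psi_0|\le B)\ge1-\delta$. For $A\in\mathcal R$, define
\begin{align*}
\Phi_A(y):=\E\bigl[\bar J_A(\sigma(\psi_0+y))\,\big|\,|\psi_0|\le B\bigr],\qquad \omega:=\sup_{A\in\mathcal R}\Phi_A(0),\qquad \pi:=\omega+\delta(1-\omega).
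\end{align*}
Then $\omega\le J^*+\delta$, so $\delta\le\pi\le J^*+2\delta$. Put $c:=(e^{-B}/2)^{N+1}$. By \eqref{eq:bounds} and $\min(p,q)\ge e^{-|\psi|}/2$, every $\Phi=\Phi_A$ satisfies
\begin{align}
\label{eq:Phi}
\Phi(y)\le Ne^{B+y},\quad 1-\Phi(y)\le Ne^{B-y},\quad 1-\Phi(0)\ge c,\quad ce^{-(N+1)|y|}\le\Phi'(y)\le N.
\end{align}

Choose the following constants, in order.
\begin{itemize}
\item Take $\delta_0\in(0,\delta]$ such that $|p-p'|\le\delta_0$ implies $|v(p)-v(p')|\le\delta$. Set $M:=2(B+1+\log(1/\delta_0))$.
\item Set $\lambda:=\delta/12$, $D:=(2\Omega/\lambda)\log(1/\delta)$ and $\xi:=c\delta/(8N)$.
\item Take $a_1\ge D$ with $Ne^{B-a_1/4}\le c\delta/4$. Set $s_1:=\min\{\delta_0/D,\ \xi e^{-(N+1)a_1}\}$.
\item Take $R\ge3N+4$ with $Ne^{B-(R-3N-4)\xi}\le c\xi\delta/2$.
\item Take $s_0\in(0,\min\{1/4,s_1/R\})$ so small that $L:=\log(1/(2s_0))$ satisfies
\begin{align}
\label{eq:L}
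\log R+\log(1/(2s_1))+\log(M/\delta_0)\le\delta L.
\end{align}
\item Set $\kappa:=\lambda s_0/(4\Omega)$.
\end{itemize}

A prompt is a pair $(\psi_0,s)$. The magnitude $|s|$ is independent of $\psi_0$ and has density $1/(L|s|)$ on $[s_0,1/2]$. If $|\psi_0|\le B$ and $|s|\in[Rs_0,s_1]$, the sign of $s$ is negative with probability $1-\pi$. Otherwise it is positive.

Each prompt has one correct and one incorrect response. Write $\theta=(a,b/\kappa)$, take $\theta_0=0$, and set
\begin{align*}
\psi_\theta(x)=\psi_0+\langle\theta,(s,\kappa)\rangle=\psi_0+sa+b.
\end{align*}
The score is $(r-p)(s,\kappa)$. The problem has base law $\mu$ and is $\kappa$-separable with $u=(0,1)$. We will confine every run to the convex set
\begin{align*}
\mathcal C:=\{\theta:\ |b|\le\tfrac12s_0(a+D)\},
\end{align*}
on which $a\ge-D$.

\medskip\noindent\emph{Step 2: on $\mathcal C$, every rule pushes $a$ upward.}
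Fix $A\in\mathcal R$ and $\theta\in\mathcal C$, and put $F_\pm:=\E_x[\,|s|\,g_A(\psi_\theta(x))\,\mathbf 1\{\pm s>0\}]$. We claim that
\begin{align}
\label{eq:drift}
F_-\le(1-\delta/2)F_+.
\end{align}
The factor $|s|$ cancels against the density. Up to the common factor $J_A(1)\Prob(|\psi_0|\le B)/L$, we therefore have $F_+\ge\pi I_+$ and $F_-=(1-\pi)I_-$, where
\begin{align*}
I_+:=\int_{s_0}^{1/2}\Phi'(b+sa)\,ds,\qquad I_-:=\int_{Rs_0}^{s_1}\Phi'(b-sa)\,ds.
\end{align*}
Since $\pi\ge\delta$, the inequality $I_-\le\delta I_+/2$ is sufficient for \eqref{eq:drift}. Put $y:=s_0a$, and note that $a>a_1$ implies $|b|\le y$. There are three cases, each using \eqref{eq:Phi}.

\emph{Case $a\le a_1$.} Here $|sa|\le a_1/2$ and $|b|\le a_1/2$. Hence $I_+\ge ce^{-(N+1)a_1}/4$, and $I_-\le Ns_1\le\delta I_+/2$.

\emph{Case $a>a_1$ and $y\le\xi$.} Integration gives $aI_-\le\Phi(b-Ry)\le\Phi(0)\le\pi$, and
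\begin{align*}
aI_+&=\Phi(b+a/2)-\Phi(b+y)\ge\Phi(a/4)-\Phi(2y)\\
&\ge1-c\delta/4-\Phi(0)-2N\xi=1-\Phi(0)-c\delta/2\ge(1-\delta/2)(1-\omega).
\end{align*}
Since $1-\pi=(1-\delta)(1-\omega)$, it follows that
\begin{align*}
(1-\pi)I_-\le\frac{1-\delta}{1-\delta/2}\,\pi I_+\le(1-\delta/2)\,\pi I_+.
\end{align*}

\emph{Case $a>a_1$ and $y>\xi$.} Restricting the first integral to $[s_0,2s_0]$ gives $aI_+\ge yce^{-3(N+1)y}$. Also $aI_-\le\Phi(-(R-1)y)\le Ne^{B-(R-1)y}$. By the choice of $R$,
\begin{align*}
I_-/I_+\le Ne^{B-(R-3N-4)y}/(cy)\le\delta/2.
\end{align*}

This proves \eqref{eq:drift}. In particular, $F_+-F_-\ge6\lambda F_+\ge3\lambda(F_++F_-)$.

\medskip\noindent\emph{Step 3: the sampled run stays in $\mathcal C$.}
A group produces $\hat g=W\cdot(s,\kappa)$, where $W=\sum_i|A_i||r_i-p|\in[0,\|A\|]$ and $\E[W\mid x]=g_A$. Let $d$ and $\bar d$ be the batch averages of $Ws$ and $W|s|$. The batch average of $W$ is at most $\bar d/s_0$.

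Let $a^{(t)},b^{(t)}$ be the coordinates of $\tilde\theta_t$, and let $\Delta$ denote the increment in step $t$. Define $U_0=0$ and $\Delta U:=(P_t)_{11}\bar d\in[0,\Omega/2]$. Every entry of $P_t$ is at most $\Omega(P_t)_{11}$ in absolute value. Therefore
\begin{align}
\label{eq:increments}
|\Delta a-(P_t)_{11}d|\le\frac{\Omega\kappa}{s_0}\Delta U\le\lambda\Delta U,\qquad |\Delta b|\le\Omega\kappa\Bigl(1+\frac\kappa{s_0}\Bigr)\Delta U\le\frac{\lambda s_0}2\Delta U.
\end{align}
Put $Y_t:=a^{(t)}-\lambda U_t$. If $Y_t\ge-D$, then
\begin{align*}
|b^{(t)}|\le\tfrac12s_0\lambda U_t\le\tfrac12s_0(a^{(t)}+D),
\end{align*}
so $\tilde\theta_t\in\mathcal C$. Let $\tau$ be the first time that $Y_t<-D$. By convexity, $\theta_t\in\mathcal C$ for all $t<\tau$.

For $t<\tau$, Step~2 gives $\E_td\ge3\lambda\E_t\bar d$, and \eqref{eq:increments} then gives $\E_t\Delta Y\ge\lambda\E_t\Delta U$. Also $|\Delta Y|\le2\Delta U\le\Omega$, so $(\Delta Y)^2\le2\Omega\Delta U$. Set $\chi:=\lambda/(2\Omega)$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ yields
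\begin{align*}
\E_te^{-\chi\Delta Y}\le1-\chi\lambda\,\E_t\Delta U+2\Omega\chi^2\,\E_t\Delta U=1.
\end{align*}
Thus $e^{-\chi Y_{t\wedge\tau}}$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives $\Prob(\tau<\infty)\le e^{-\chi D}=\delta$.

\medskip\noindent\emph{Step 4: the metric on $\mathcal C$.}
On $\mathcal C$ we have $|b|\le s_0|a|+\delta_0$. Condition on a magnitude $|s|\in[Rs_0,s_1]$.
\begin{itemize}
\item Suppose $|sa|\le\delta_0$, which always holds if $a\le0$. The log-odds have moved by at most $3\delta_0$, so $p$ has moved by at most $\delta_0$. The conditional mean of $v$ is at most $\E_\mu v+\delta$.
\item Suppose $|s|a\ge M$. A prompt with $s<0$ has $\psi\le B+1-|s|a/2\le\log\delta_0$, so $v(p)\le\delta$. Prompts with $s>0$ have conditional probability at most $\pi+\delta$. The conditional mean of $v$ is at most $\pi+2\delta\le J^*+4\delta$.
\end{itemize}
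The remaining magnitudes lie outside $[Rs_0,s_1]$ or satisfy $\delta_0<|s|a<M$. By \eqref{eq:L}, they have probability at most $\delta$. Hence $V\le\max\{\E_\mu v,J^*\}+5\delta$ on $\mathcal C$. \qed

\subsection{Proof of Corollary~\ref{cor:limit}}
\label{app:limit}

\paragraph{Restatement of Corollary~\ref{cor:limit}.}
For a centered rule with a small constant learning rate, the worst-case long-run value of every metric is $\E_\mu\bar J_A$.

\paragraph{Proof.}
Inequality \eqref{eq:submart} used only $\eta\le\kappa^2/(28NQ)$. It gives $\E\mathcal J(\theta_t)\ge\E_\mu\bar J_A$ and $\sum_t\E G_t^2<\infty$, so $\E G_t\to0$. The first claim follows from \eqref{eq:C}, since $\varepsilon$ is arbitrary.

For the second claim, use the construction above with $\mathcal R=\{A\}$ and $\Omega=1$. If $U_t$ stays bounded, then so does $\theta_t$ by \eqref{eq:increments}, and $\E_t\Delta U$ stays bounded away from zero. By the conditional Borel--Cantelli lemma, a sum of uniformly bounded nonnegative increments diverges almost surely wherever the sum of their conditional means does. Hence $U_t\to\infty$ almost surely.

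On $\{\tau=\infty\}$ it follows that $a^{(t)}\ge\lambda U_t-D\to\infty$. The first case of Step~4 is then eventually empty, so $\limsup_tV(\theta_t)\le J^*+5\delta$. Therefore $\limsup_t\E V(\theta_t)\le J^*+6\delta$, and $\delta$ is arbitrary. \qed

\subsection{Proof of Corollary~\ref{cor:floor}}
\label{app:floor}

\paragraph{Restatement of Corollary~\ref{cor:floor}.}
The floor is given by \eqref{eq:floor} and has the stated asymptotics.

\paragraph{Proof.}
The normalized objective is the mean of $1-q^k$ under weights proportional to $(\gamma)_{k-1}/k!$ on $k\le N$. For $\gamma'\le\gamma$ and $N'\le N$, the ratio of the $(\gamma',N')$ weights to the $(\gamma,N)$ weights is nonincreasing in $k$ on the support of the latter. Since $1-q^k$ increases with $k$, the normalized $(\gamma,N)$ objective dominates every other member of the family, including $p$ itself. Theorem~\ref{thm:main} now gives \eqref{eq:floor}.

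Integrating the binomial series gives $\sum_{k\ge1}(\gamma)_{k-1}q^k/k!=\int_p^1y^{-\gamma}dy$. By monotone convergence, the sum in \eqref{eq:floor} tends to the $\mu$-mean of this integral. For $\gamma<1$, the same identity at $p=0$ gives $Z_{\gamma,N}\to1/(1-\gamma)$. For $\gamma\ge1$, use $(\gamma)_{k-1}/k!\sim k^{\gamma-2}/\Gamma(\gamma)$ to obtain
\begin{align*}
Z_{1,N}\sim\log N,\qquad Z_{\gamma,N}\sim\frac{N^{\gamma-1}}{(\gamma-1)\Gamma(\gamma)}\quad(\gamma>1).
\end{align*}
The three asymptotic formulas follow.

Under the power law and for $\gamma>1$, \eqref{eq:floor} has order $N^{1-\gamma}\sum_{k\le N}k^{\gamma-2-\nu}$, which gives the stated rates. By \eqref{eq:bounds} and Theorem~\ref{thm:main}, every set of rules of order $N$ has floor at least $\E_\mu q^N\asymp N^{-\nu}$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}
\label{app:poly}

\paragraph{Restatement of Theorem~\ref{thm:poly}.}
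For fixed $\gamma>1$, RL2ML reaches expected error $\varepsilon$ with polynomially many rollouts.

\paragraph{Proof.}
Write $Z=Z_{\gamma,N}=\Theta_\gamma(N^{\gamma-1})$. By the preceding proof,
\begin{align*}
1-\E_\mu\bar J_A\le\frac{p_*^{1-\gamma}}{(\gamma-1)Z}\le\frac\varepsilon2
\end{align*}
for a suitable $N=\Theta_\gamma(p_*^{-1}\varepsilon^{-1/(\gamma-1)})$. Before normalization, all three forms have $\|A\|\le2\alpha_1=O_\gamma(N^{\gamma-1})$. Thus $Q=O_\gamma(1)$.

For every $\gamma\ge1$ we have $(\gamma)_{k-1}\ge(k-1)!$, so
\begin{align*}
\bar J_A(p)-p\le1-q^N-p=p\sum_{k=1}^{N-1}q^k\le p\sum_{k=1}^N\frac{(\gamma)_{k-1}}{(k-1)!}\,q^k=Z\,\bar g_A(\psi).
\end{align*}
Hence \eqref{eq:C} holds for pass@$1$ with $C=Z$. Apply Proposition~\ref{prop:upper} with $\varepsilon/2$. The centered form uses $(N+1)T=O_\gamma(N^2Z^2\kappa^{-4}\varepsilon^{-2})=O_\gamma(N^{2\gamma}\kappa^{-4}\varepsilon^{-2})$ rollouts, which is the stated bound. The other two forms use $O_\gamma(N^2Z^4\kappa^{-4}\varepsilon^{-5})$. \qed

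\subsection{Proof of Theorem~\ref{thm:exp}}
\label{app:exp}

\paragraph{Restatement of Theorem~\ref{thm:exp}.}
On suitable two-prompt problems, non-amplifying rules with arbitrary learning rates keep error at least $\varepsilon$ for $\mathcal B$ rollouts, with probability at least $9/10$.

\paragraph{Proof.}
Both parts use one construction, with parameters $s\in(0,1/32]$, $H\ge1$ and $\Lambda>0$ that are fixed at the end.

\medskip\noindent\emph{Step 1: the problem.}
Prompt $x_1$ has probability $1-2\varepsilon\ge1/2$ and a one-token response. Prompt $x_2$ has probability $2\varepsilon$ and a response of $H$ independent tokens, all of which must be correct. Wrong tokens have feature $0$. The correct tokens on the two prompts have features
\begin{align*}
\phi_1=(s,\ s/2),\qquad \phi_2=(-1/2,\ s/2).
\end{align*}
The token margin is $s/2$, with $u=(0,1)$.

Since learning rates are unrestricted, we may drop the scaling $1/2H$ of the parameter. The token log-odds are $\langle\theta,\phi_1\rangle$ on $x_1$ and $\ell_0+\langle\theta,\phi_2\rangle$ on $x_2$, where $\theta_0=0$ and $\sigma(\ell_0)^H=1/2$. Thus $\ell_0=-\log(2^{1/H}-1)\le\log(2H)$, and $\ell_0=0$ if $H=1$.

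Rescale every rule so that $\|A\|\le1$ and $g_A\ge pq/2\ge e^{-|\psi|}/8$. Absorb this factor and the batch size into $\eta_t$. A group on $x_1$ then adds $\eta_tW\phi_1$ to $\theta$, with $W\in[0,1]$ and $\E W=g_A$. A group on $x_2$ adds $\eta_tW\phi_2$, with $|W|\le H$ and with $W=0$ if the group has no success. Hence
\begin{align*}
\theta_t=X_t\phi_1+Y_t\phi_2,\qquad X_0=Y_0=0,\qquad X_t\text{ nondecreasing}.
\end{align*}

Put $X^*:=8\Lambda/s$. From $\|\phi_1\|^2=5s^2/4$, $\langle\phi_1,\phi_2\rangle=s^2/4-s/2$ and $\|\phi_2\|^2=(1+s^2)/4$, we obtain
\begin{align}
X_t\le X^*,\ |Y_t|\le sX^*&\quad\Longrightarrow\quad|\langle\theta_t,\phi_1\rangle|\le2s^2X^*=16s\Lambda,\label{eq:early}\\
X_t\ge X^*,\ |Y_t|\le sX_t&\quad\Longrightarrow\quad\langle\theta_t,\phi_2\rangle\le-sX_t/8\le-\Lambda.\label{eq:late}
\end{align}
In the first situation $x_1$ is not yet learned, and in the second $x_2$ has been lost.

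\medskip\noindent\emph{Step 2: the rare prompt contributes little, for any learning rates.}
Let $c:=e^{-16s\Lambda}/16$. Call a group \emph{marked} if it is on $x_2$, or if it is on $x_1$ and has $W\ge c$. Let $M_t$ be the sum of the learning rates over all marked groups before step $t$. Let $M_t'$ be the same sum over groups on $x_2$. Then
\begin{align*}
X_t\ge c\,(M_t-M_t'),\qquad |Y_t|\le HM_t'.
\end{align*}
Set $h:=2X^*/c$ and $\vartheta:=cs/(2H)\le1/2$, and define
\begin{align*}
R_t:=\sum_{j<t}\frac{M_{j+1}'-M_j'}{\max(M_{j+1},h)}\ \ge\ \frac{M_t'}{\max(M_t,h)}.
\end{align*}

Suppose $R_t\le\vartheta$. If $M_t\ge h$, then $M_t'\le M_t/2$, so $X_t\ge cM_t/2\ge X^*$. In all cases, therefore, $\max(M_t,h)\le2\max(X_t,X^*)/c$, and
\begin{align}
\label{eq:Y}
|Y_t|\le H\vartheta\max(M_t,h)\le s\max(X_t,X^*).
\end{align}

Let $\tau$ be the first time that $X_t\ge X^*$ or $R_t>\vartheta$. For $t<\tau$ we have $M_t<h$, and \eqref{eq:early} applies. A group on $x_1$ then has $\E W\ge2c$. Since $W\le1$, it is marked with probability at least $c$.

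Given the history, the groups in a batch are independent and identically distributed. Conditional also on which groups are marked, each marked group is on $x_2$ with probability at most $2\varepsilon/(c/2)=4\varepsilon/c$. This conditioning determines $M_{t+1}$. Summing over $t<\tau$ gives
\begin{align*}
\E R_\tau\le\frac{4\varepsilon}c\,\E\sum_{t<\tau}\frac{M_{t+1}-M_t}{\max(M_{t+1},h)}\le\frac{8\varepsilon}c.
\end{align*}
Here $R_\infty$ is the increasing limit. The last inequality holds because the terms with $t+1<\tau$ total at most $1$, and the final term, if there is one, is at most $1$. By Markov's inequality,
\begin{align}
\label{eq:markov}
\Prob(R_\tau>\vartheta)\le\frac{16\varepsilon H}{c^2s}=\frac{2^{12}\,\varepsilon H\,e^{32s\Lambda}}s.
\end{align}

\medskip\noindent\emph{Step 3: the error before and after $\tau$.}
Suppose that the bound in \eqref{eq:markov} is at most $1/20$, which implies $\varepsilon\le c$. Suppose also that $\bar p:=\sigma(\ell_0-\Lambda)^H\le1/2$. Work on the event $R_\tau\le\vartheta$.

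Before $\tau$, \eqref{eq:early} shows that $x_1$ fails with probability at least $e^{-16s\Lambda}/2=8c$. The error is therefore at least $4c\ge\varepsilon$.

If $\tau<\infty$, then $X_\tau\ge X^*$, and $|Y_\tau|\le sX_\tau$ by \eqref{eq:Y}. Until the next success on $x_2$, $Y_t$ is constant and $X_t$ does not decrease. Thus \eqref{eq:late} continues to apply, $p_{\theta_t}(x_2)\le\bar p$, and the error is at least $2\varepsilon(1-\bar p)\ge\varepsilon$. By a union bound, such a success occurs within the next $1/(20\bar p)$ rollouts with probability at most $1/20$.

Altogether, with probability at least $9/10$, the error stays at least $\varepsilon$ for the first $1/(20\bar p)$ rollouts.

\medskip\noindent\emph{Step 4: parameters.}
For (a), take $H=1$, $s=2^{18}\varepsilon$ and $\Lambda=1/(32s)$. The bound in \eqref{eq:markov} equals $e/64<1/20$, and $\bar p\le e^{-\Lambda}=\exp(-2^{-23}/\varepsilon)$.

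For (b), take $s=1/32$, $H=\lfloor2^{-12}\varepsilon^{-1/2}\rfloor$ and $\Lambda=\log(2H)\ge\ell_0$. The bound in \eqref{eq:markov} equals $2^{18}\varepsilon H^2\le1/64$, and $\bar p\le2^{-H}$.

For all sufficiently small $\varepsilon$, both parts hold with $c_0=2^{-24}$. \qed

\end{document}
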